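# RELAXATION ON PRODUCT SPACES UNDER STATE–DEPENDENT VISITING SCHEMES

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 60J10, 68Q11.

Key words and phrases. Visiting scheme, mixing time, coupon collector, communication complexity.

ABSTRACT. We ask how fast a reversible Markov chain on a product of $d$ finite sets can mix, if it changes one coordinate per step and may choose this coordinate according to its current state. For the uniform distribution on $\{1,\dots,q\}^d$ with $q\ge d^{1/\log\log d}$, the best mixing time has the exact order $d\log\min\{q,d\}$. The coupon collector order $d\log d$ is necessary if and only if $q$ is at least a positive power of $d$. The lower bound extends to non-product distributions with rich marginals. The upper bound turns communication protocols into visiting schemes.

For the hypercube the exact order remains open. We prove that a lower bound $d(\log d)^{1-o(1)}$ would separate the communication classes $\mathrm{PH}^{cc}$ and $\mathrm{PSPACE}^{cc}$.

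## 1. INTRODUCTION, BACKGROUND

A sampler on a product $X=\prod_{j=1}^dX_j$ of finite sets usually changes one coordinate per step, and its designer may decide which one. Mathé [12] studied this freedom for a product distribution $\Pi=\prod_j\pi_j$. One picks $j$ with probability $\rho_j$ and makes a step of a given chain $P_j$ on $X_j$. Let $\kappa$ be the sum of the component mixing times $K(P_j)$, put $\sigma_j=K(P_j)/\kappa$, and let $H(\sigma)$ be the entropy of $\sigma$. He found a visiting scheme $\rho$ with mixing time at most $8\kappa(H(\sigma)+3)+1$. He left the lower bound open, expecting it to require sufficiently rich components.

We study the lower bound when the choice of the coordinate may depend on the state. The usual coupon collector argument then has two gaps. The chain might use its state to seek out unvisited coordinates. It might also use the visited coordinates to conceal the unvisited ones. We show that a reversible chain gains at most a constant factor in the first way. It can gain an unbounded factor in the second way, unless the components are rich. The results are as follows.

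- Let $\Pi$ be any distribution on $X$ whose marginals have collision probability at most $\alpha\le1/2$. Every reversible chain which changes one coordinate per step needs $\frac1{40}d\log\min\{d,1/\alpha\}$ steps (Corollary 1). For lazy i.i.d. components with $\alpha\le1/d$, Mathé's entropy bound is optimal up to a constant, even among state–dependent schemes (Corollary 2).
- For the uniform distribution on $\{1,\dots,q\}^d$, some such chain mixes in $O(d\log\min\{q,d\}+d\log d/\log\log d)$ steps (Theorem 3). The two bounds match for $q\ge d^{1/\log\log d}$.
- For smaller $q$ we do not determine the order. Our upper bound improves whenever Hamming distances have cheaper protocols of a certain kind (Theorem 2). Consequently, proving it nearly optimal for $q=2$ would solve a problem of Babai, Frankl and Simon [4] which, as far as we know, is still open (Theorem 4).

The closest earlier work is that of Hayes and Sinclair [10]. They proved a lower bound of order $d\log d$ for reversible dynamics with uniformly chosen sites and update rules of bounded degree. They also gave faster examples of unbounded degree, with invariant distributions chosen for that purpose. Here the distribution is prescribed and no degree bound is imposed. Ding and Peres [7] consider bounded changes of the conductances of the hypercube, whereas ours are unbounded. Fastest chains are studied in [6, 9], and state–independent schemes recently in [14]. For covering the *states* of a reversible chain, a coupon collector bound is due to Aldous [1]. Martingale methods for that problem appear in [5, 8].

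We use the notation of [12]. The variation distance is $\|\mu-\mu'\|=\max_A|\mu(A)-\mu'(A)|$. For transition matrices, $\|P-P'\|$ is the largest distance between corresponding rows. It does not increase when both are multiplied by a transition matrix, from either side. The mixing time is

$$K(P):=\min\Big\{k\ge1:\ \max_x\|\delta_xP^k-\Pi\|\le\frac1{2\mathrm e}\Big\}.$$

Write $x\sim_jy$ if $x$ and $y$ differ exactly in coordinate $j$.

**Definition 1.** A chain $P$ on the support of $\Pi$ is *local* if each step changes at most one coordinate. It is *balanced* if, in addition, for all $x$ and $j$,

$$\sum_{y\sim_jx}\Pi(x)P(x,y)=\sum_{y\sim_jx}\Pi(y)P(y,x).$$

All local reversible chains are balanced. So are the chains of [12], whether or not their components are reversible.

**Definition 2.** A *visiting scheme* is a family of functions $\rho_j\colon X\to[0,1]$ with $\sum_j\rho_j\le1$, such that $\rho_j(x)$ does not depend on $x_j$. In state $x$, the chain $P_\rho$ applies $P_j$ to coordinate $j$ with probability $\rho_j(x)$. With the remaining probability it stays at $x$.

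If each $P_j$ is reversible for $\pi_j$, then $P_\rho$ is reversible for $\prod_j\pi_j$. To *refresh* coordinate $j$ means to apply $Q_j(a,a'):=\pi_j(a')$. The chain with these components is denoted by $Q_\rho$. We shall design schemes in continuous time, and return to discrete time by a standard argument.

**Lemma 1.** *Let $\Pi$ be a product, and let $r_j(x)\ge0$ be independent of $x_j$, with $\sum_jr_j\le d$. Suppose that the chain which refreshes each coordinate $j$ at rate $r_j$ is within $1/10$ of $\Pi$ at an integer time $t\ge1$, from every start. Then $\rho:=r/(2d)$ satisfies $K(Q_\rho)\le802\,td$.*

*Proof.* Let $L$ be the generator and $P:=I+L/d$, so that $Q_\rho=(I+P)/2$. Put $s=td$ and $k=400s$. Both $Q_\rho^{2k+2s}$ and $Q_\rho^{2k}\mathrm e^{tL}$ are random powers of $P$. Their exponents are $B+Y$ and $B+Y'$, with independent $B\sim\mathrm{Bin}(2k,\frac12)$, $Y\sim\mathrm{Bin}(2s,\frac12)$ and $Y'\sim\mathrm{Poisson}(s)$.

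A unit shift changes the law of $B$ by its largest atom, which is at most $(3k)^{-1/2}$. Since $\mathbb E|Y-Y'|\le\sqrt{3s/2}$, the two matrices differ by at most $1/20$. Finally, $\frac1{10}+\frac1{20}<\frac1{2\mathrm e}$. □

## 2. AN AUXILIARY MARKOV CHAIN

In this section and the next, $\Pi$ need not be a product, and $P$ is balanced. Let $(Y_s)$ be the continuous time chain with generator $P-I$, started from $\Pi$. Put

$$V_j(x):=\sum_{y\sim_jx}P(x,y),\qquad v_j:=\sum_x\Pi(x)V_j(x),\qquad \Lambda_j(s):=\int_0^sV_j(Y_u)\,du .$$

Thus $v_j$ is the stationary probability that a step changes coordinate $j$, and $\sum_jv_j\le1$. We number the coordinates so that $v_1\le\dots\le v_d$.

For a set $S$ of coordinates, let $\mathbb P^S$ be the law of the auxiliary chain in which all moves of coordinates in $S$ are suppressed. It too is started from $\Pi$. Define

$$D_j(s):=\mathrm e^{\Lambda_j(s)}\,\mathbf 1\{\text{coordinate $j$ has not moved up to time }s\}.$$

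**Lemma 2.** *The process $\prod_{j\in S}D_j(s)$ is the density of $\mathbb P^S$ with respect to the law of $Y$ on $[0,s]$. In particular it is a martingale of mean one. Moreover, $\mathbb E^S\Lambda_j(s)=v_js$.*

*Proof.* Under the law of $Y$, a path through the states $y_0,\dots,y_k$ with given jump times has density

$$\Pi(y_0)\prod_{i=1}^kP(y_{i-1},y_i)\exp\Big(-\sum_{j=1}^d\Lambda_j(s)\Big).$$

Under $\mathbb P^S$ the density is zero if a coordinate in $S$ moves. Otherwise it is the same expression without the terms $j\in S$ in the exponent. This proves the first claim. Since $P$ is balanced, $\Pi$ is invariant for the auxiliary chain, which gives the last claim. □

The lemma shows that the $D_j$ are uncorrelated, however strongly the coordinates interact. This yields a coupon collector bound.

**Proposition 1.** *Let $U$ be the number of coordinates among the first $n$ which have not moved up to time $t$. For every $h>0$,*

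$$\mathbb P\Big(U\le\frac{n\mathrm e^{-h}}4\Big)\le\frac{2v_nt}h+\frac{16\mathrm e^h}n. \tag{1}$$

*Proof.* Let $\tau_j:=\min\{t,\inf\{s:\Lambda_j(s)\ge h\}\}$ and $Z_j:=D_j(\tau_j)$. Then $0\le Z_j\le\mathrm e^h$ and $\mathbb EZ_j=1$. For $i\ne j$, condition at the time $\tau=\min\{\tau_i,\tau_j\}$. Optional stopping and Lemma 2 give

$$\mathbb EZ_iZ_j=\mathbb ED_i(\tau)D_j(\tau)=1.$$

By Chebyshev's inequality, $\sum_{j\le n}Z_j\ge3n/4$ except with probability $16\mathrm e^h/n$.

Put $Z_j':=Z_j\mathbf 1\{\Lambda_j(\tau_j)=h\}$. Again by Lemma 2, for $j\le n$,

$$\mathbb EZ_j'=\mathbb P^{\{j\}}(\Lambda_j(t)\ge h)\le v_nt/h .$$

Hence $\sum_{j\le n}Z'_j<n/2$ except with probability $2v_nt/h$.

Outside both exceptional events we have $\sum_{j\le n}(Z_j-Z_j')>n/4$. Each term is at most $\mathrm e^h$. It vanishes unless $\tau_j=t$ and coordinate $j$ has not moved. Therefore $U>n\mathrm e^{-h}/4$. □

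## 3. MIXING WITH ARBITRARY VISITING SCHEME

Let $\pi_j$ be the marginals of $\Pi$. We measure their richness by the collision probability

$$\alpha:=\max_j\sum_{a\in X_j}\pi_j(a)^2 .$$

**Theorem 1.** *Let $P$ be balanced and $\alpha\le1/2$. With $v_1\le\dots\le v_d$ as above,*

$$K(P)\,v_n\ge\frac1{40}\big(1+\log\min\{n,1/\alpha\}\big),\qquad n=1,\dots,d, \tag{2}$$

*whenever $K(P)$ is finite.*

*Proof.* Put $K=K(P)$ and $n_0=\min\{n,1/\alpha\}$. Let $x$ have law $\Pi$, and let $y$ be the state $K$ steps later. The law of $(x,y)$ is within $1/(2\mathrm e)$ of $\Pi\otimes\Pi$. Testing the event $x_n=y_n$ gives $1-Kv_n\le\alpha+1/(2\mathrm e)$. Hence $Kv_n\ge11/40$, which settles the case $n_0\le\mathrm e^{10}$.

Otherwise take $h=\frac12\log n_0$ and $t=4K$ in (1). By time $t$ the continuous time chain has made a $\mathrm{Poisson}(4K)$ number of steps of $P$. This number is less than $K$ with probability at most $2^{K-1}\mathrm e^{-2K}\le\mathrm e^{-2}$. So $x$ and $y$ agree in more than $n\mathrm e^{-h}/4$ of the first $n$ coordinates with probability at least

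$$1-\mathrm e^{-2}-\frac{8Kv_n}h-\frac{16\mathrm e^h}n .$$

Under $\Pi\otimes\Pi$ this event has probability at most $4\alpha\mathrm e^h$, by Markov's inequality. Consequently

$$\frac{8Kv_n}h\ge1-\mathrm e^{-2}-\frac1{2\mathrm e}-\frac{20}{\sqrt{n_0}}\ge\frac12 .$$

Thus $Kv_n\ge\frac1{32}\log n_0$, which implies (2). □

**Corollary 1.** *Every balanced chain with $\alpha\le1/2$ satisfies $K(P)\ge\frac d{40}\log\min\{d,1/\alpha\}$.*

*Proof.* Sum (2) over $n$ and use $\sum_nv_n\le1$. On the right we have $\min\{n,1/\alpha\}\ge\frac nd\min\{d,1/\alpha\}$ and $\sum_n\log(n/d)\ge-d$. □

A weighted sum produces the entropy term of [12].

**Corollary 2.** *Let $d\ge2$, and let $\Pi$ be a product with $\alpha\le1/d$. Let $P_j=(1-1/k_j)I+Q_j/k_j$ with arbitrary $k_j\ge1$. Then every visiting scheme satisfies*

$$K(P_\rho)\ge\frac1{240}\,\kappa\,(H(\sigma)+1).$$

*Proof.* We have $K(P_j)\le\lceil k_j\log(2\mathrm e)\rceil\le3k_j$ and $V_j\le\rho_j/k_j$. Therefore $\sum_jK(P_j)v_j\le3$, and (2) yields

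$$3K(P_\rho)\ge\frac\kappa{40}\sum_n\sigma_n(1+\log n).$$

Since $\sum_n1/(2n^2)\le1$, Gibbs' inequality gives $H(\sigma)\le\sum_n\sigma_n\log(2n^2)$. So the last sum in the display is at least $(H(\sigma)+1)/2$. □

## 4. OPTIMIZING THE VISITING SCHEME

From now on $\Pi=\prod_j\pi_j$, with all $\pi_j$ positive. We assume that there are $0<b\le1/2$ and sets $B_j\subset X_j$ with

$$b\le\pi_j(B_j)\le1-b,\qquad j=1,\dots,d. \tag{3}$$

We call $\mathbf 1\{x_j\in B_j\}$ the *bit* of coordinate $j$. Put $W_j:=\sum_a1/\pi_j(a)$ and $W:=\max_jW_j$.

The idea of the construction is this. Refreshing a coordinate at rate one for a time $\xi$ leaves a correlation $\mathrm e^{-\xi}$ with its initial value. We give a sparse random set of coordinates a negative correlation, so that the average vanishes, and then forget the set.

The difficulty is that $\xi$ is random. It can be estimated by comparing $N$ slowly moving bits at the two ends of the time interval. However, one string is available only at the beginning and the other only at the end. This is a communication problem, and we measure its cost as follows.

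For a real function $A(c,c')$ on $\{0,1\}^N\times\{0,1\}^N$, let $\nu(A)$ be the least value of $\sum_i|\lambda_i|$ over all representations

$$A(c,c')=\sum_i\lambda_i\phi_i(c)\psi_i(c')$$

with $\pm1$–valued $\phi_i,\psi_i$. This is a norm. It dominates $\max|A|$ and is submultiplicative for pointwise products. A function of one argument with values in $[-1,1]$ has norm at most one.

**Definition 3.** Let $R(N)$ be the least $R$ for which there are random functions $A_0,\dots,A_N$, all with $\nu(A_s)\le R$, having the following property. For every pair $(c,c')$, with probability at least $7/8$,

$$A_s(c,c')=\mathbf 1\{\operatorname{dist}(c,c')=s\}\qquad\text{for all }s.$$

Here dist is the Hamming distance. Clearly $1\le R(N)\le4^N$.

Until Theorem 2 we assume $W\le d$ and $N_0\le N\le\sqrt d$, where $N_0=N_0(b)$ is large. In particular $d$ is large. Set

$$\ell:=\lceil\log d\rceil,\qquad m:=\Big\lceil\frac{24\log d}{\log N}\Big\rceil,\qquad M:=\big\lceil\log_2\big(m5^m(N+1)R(N)\,\ell^8W\big)\big\rceil .$$

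The next lemma combines a sampled estimate with a local polynomial approximation. A similar combination underlies the probabilistic polynomials of Alman and Williams [2].

**Lemma 3.** *Let $\xi$ be a random variable in $[3M,4M]$ and $w:=\mathrm e^{-\xi/M}$. Let $c$ be the bits of $N$ coordinates in equilibrium, independent of $\xi$. Let $c'$ be these bits after refreshing each at rate $1/M$ for the time $\xi$. There are functions $F_0,\dots,F_{m-1}$ with $\sum_k\nu(F_k)\le1/(\ell^8W)$ such that, with probability at least $3/4$,*

$$\Big|\sum_{k<m}F_k(c,c')\,w^k-\frac{w^M}{1-w^M}\Big|\le d^{-6}. \tag{4}$$

*Proof.* By averaging, we can fix functions $A_s$ from Definition 3 which are all correct at the random pair $(c,c')$ with probability at least $7/8$.

Let $S(c)\ge bN$ be the expected distance from $c$ to a completely refreshed string. Given $c$ and $\xi$, the estimate

$$\hat w:=1-\operatorname{dist}(c,c')/S(c)$$

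has mean $w$ and variance at most $1/(bN)$. Hence $4|\hat w-w|\le N^{-1/4}$ with probability at least $7/8$. In that case also $|\hat w|\le1/4$, because $w\le\mathrm e^{-3}$.

The function $\Phi(z)=z^M/(1-z^M)$ is bounded by $2^{1-M}$ on the complex disc $|z|\le1/2$. By Cauchy's estimate, its $i$–th Taylor coefficient at a point $z_0\in[-\frac14,\frac14]$ has modulus at most $2^{1-M}4^i$. Write its Taylor polynomial of degree $m-1$ at $z_0$ as $\sum_{k<m}f_k(z_0)z^k$. Then

$$\sum_k|f_k(z_0)|\le2^{1-M}\sum_{i<m}5^i\le2^{-M}5^m.$$

For $|z_0|>1/4$ put $f_k(z_0)=0$. Now define

$$F_k(c,c'):=\sum_{s=0}^NA_s(c,c')\,f_k\big(1-s/S(c)\big).$$

We obtain $\sum_k\nu(F_k)\le m(N+1)R(N)2^{-M}5^m\le1/(\ell^8W)$. On the intersection of the two events above, the left side of (4) is the Taylor remainder at $\hat w$. It is at most $2^{2-M}N^{-m/4}\le d^{-6}$. □

We now describe the scheme.

*The controller.* Reserve $N+4$ coordinates. Four of them are always refreshed at rate $1/M$. Their bits determine the *phase*, numbered $0,\dots,15$ so that consecutive phases differ in one bit. The bits of the other $N$ coordinates form the *clock*.

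*The groups.* Split the remaining coordinates into groups $G_1,\dots,G_J$ with sizes between $\ell^5$ and $2\ell^5$. Phases $1,\dots,7$ are steps $1,\dots,7$ of a *round* for all pairs $(G_i,G_{i+1})$ with $i$ odd. Phases $9,\dots,15$ are the same steps for the pairs with $i$ even. In phase 8, the coordinates of $G_J$ are refreshed at rate one.

In the pair $(G_i,G_{i+1})$, the coordinates of $G_i$ are called *targets*. The group $G_{i+1}$ supplies $\ell^3$ *register bits* and $\ell$ *helper bits*. If $b<1/2$, these are the bits of distinct coordinates. If $b=1/2$, each is instead the parity of the bits in its own block of $\ell$ coordinates. Refreshing every coordinate of the block at rate $r/\ell$ then refreshes the parity at rate $r$.

*The types.* Put

$$p:=\frac1{2\ell^5},\qquad\theta_0:=\frac{\sqrt b}{4\ell},\qquad\beta:=(1+\theta_0^2)^{-2},\qquad\gamma_j:=\frac{(1-p+p\beta)W_j}{p\beta\theta_0^2}.$$

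Then $1\le\gamma_j\le\ell^8W$. For each of the two rounds take functions $F_k$ from Lemma 3, where $\xi$ is the holding time of step 4 conditioned to lie in $[3M,4M]$.

Since $\gamma_j\sum_k\nu(F_k)\le1$, there is a random triple $(\phi,\psi,k)$, consisting of two sign functions and an integer $0\le k<m$, with

$$\mathbb E\big[\phi(c)\psi(c')\mathbf 1\{k=i\}\big]=\gamma_jF_i(c,c')\qquad\text{for all }c,c',i.$$

Any spare probability is divided equally between $(1,1,0)$ and $(-1,1,0)$. Take $d^{17}$ independent copies. By Hoeffding's inequality, each of the $m4^N$ empirical means errs by more than $d^{-8}$ with probability at most $2\mathrm e^{-d/2}$. So we can fix a list $\mathcal L_j$ of $d^{17}$ triples such that, for all $c,c'$ and all $0\le w\le1$,

$$\Big|\operatorname*{average}_{\mathcal L_j}\ \phi(c)\psi(c')w^k-\gamma_j\sum_{i<m}F_i(c,c')w^i\Big|\le d^{-6}. \tag{5}$$

Ideally, the targets would receive independent types as follows. Target $j$ is *ordinary* with probability $1-p$. Otherwise it is *special*, of type $(a,\phi,\psi,k)$. Here $a\in X_j$ has probability $1/(W_j\pi_j(a))$, and the triple is independent of $a$ and uniform in $\mathcal L_j$.

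More than $\ell$ targets of a group are special with probability at most $1/\ell!$. There are at most $d^{19\ell}$ type vectors with at most $\ell$ special entries. In equilibrium, each value of the register has probability at most $(1-b)^{\ell^3}\le d^{-20\ell}$. Assign register values greedily to these vectors, filling the ideal probability of each up to one atom, and assign the remaining values to any of them.

In this way *the types become a function of the register*. In equilibrium their law is within $1/\ell!+d^{-\ell}\le d^{-3}$ of the ideal one. The special targets use distinct helpers, allotted in order.

*The rates.* Normalize a helper bit to a variable $u$ of mean zero and variance one, so that $|u|\le b^{-1/2}$. For $\theta=\pm\theta_0$ put

$$r_\theta(u):=\frac12-\frac{\ell\theta u}{1+\theta u}\in\Big[\frac16,\frac56\Big].$$

The refresh rates in a round are given in the following table, where $c$ is the current clock reading.

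| step | ordinary target | special target $j$ | its helper | register bit | clock bit |
|---|---|---|---|---|---|
| 1, 7 | $0$ | $0$ | $\ell$ | $\ell$ | $1$ |
| 2 | $1/2$ | $r_{\theta_0\phi(c)}(u)$ | $\ell$ | $0$ | $0$ |
| 3 | $0$ | $0$ | $\ell\,\mathbf 1\{x_j=a\}$ | $0$ | $0$ |
| 4 | $1$ | $1$ | $k/M$ | $0$ | $1/M$ |
| 5 | $0$ | $0$ | $\ell\,\mathbf 1\{x_j\ne a\}$ | $0$ | $0$ |
| 6 | $1/2$ | $r_{\theta_0\psi(c)}(u)$ | $\ell$ | $0$ | $0$ |

In steps 1 and 7 the unused helpers also have rate $\ell$. All rates not mentioned are zero.

No rate depends on the coordinate which it refreshes. A supplying group has total rate at most $\ell(\ell^3+\ell)\le\ell^5$, and every other coordinate has rate at most one. So the total rate is at most $d$. If $b=1/2$, every coordinate has rate at most one.

The controller moves autonomously, and we condition on its path. The other coordinates then form a time–inhomogeneous chain, each of whose generators is reversible for their product distribution. Call a round *good* if the following two conditions hold.

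- Its seven steps occur in order, with durations $s_1,\dots,s_7\in[3M,4M]$.
- Inequality (4) holds for $\xi=s_4$ and the clock readings $c,c'$ in steps 2 and 6.

For a function $g$ on $X_j$ write $g^\circ:=g-\pi_j(g)$.

**Lemma 4.** *In a good round, let $T$ be the transition matrix of target $j$ over steps 2 to 6, with its type fixed and its helper, if any, started in equilibrium. Put $\lambda=\mathrm e^{-(s_2+s_6)/2}$ and let $\pi_j(g)=0$. For an ordinary target, $Tg=\lambda\mathrm e^{-\xi}g$. For the type $(a,\phi,\psi,k)$,*

$$Tg=\lambda\beta\Big(\mathrm e^{-\xi}g-\theta_0^2\,\phi(c)\psi(c')w^k\,(1-\mathrm e^{-\xi})\,\pi_j(a)g(a)\,\mathbf 1_a^\circ\Big), \tag{6}$$

*up to an error of at most $d^{-6}\|g\|_2$ in $L_2(\pi_j)$.*

*Proof.* The ordinary case is immediate. In the special case, write functions of the target and its helper as $g_0+g_1u$, where $g_0,g_1$ are functions on $X_j$.

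Let $L_\theta$ be the generator in step 2 or 6. It is self–adjoint. For centred $g$,

$$L_\theta\big(g(1+\theta u)\big)=-r_\theta(u)\,g(1+\theta u)-\ell\theta gu=-\tfrac12\,g(1+\theta u).$$

On the span of $g$ and $gu$, the other eigenvalue is at most $-\ell$, since $r_\theta\ge0$. On the functions of $u$ alone, the eigenvalues are $0$ and $-\ell$. Thus, up to an operator of norm at most $\mathrm e^{-\ell s}$, the semigroup $\mathrm e^{sL_\theta}$ acts for centred $g_0$ by

$$g_0+g_1u\ \longmapsto\ \mathrm e^{-s/2}\,\frac{g_0+\theta g_1^\circ}{1+\theta^2}\,(1+\theta u). \tag{7}$$

Up to the same error, steps 5 and 3 keep $g_0$ and multiply $g_1$ by $\mathbf 1_a$ and by $1-\mathbf 1_a$, respectively.

Put $\theta=\theta_0\phi(c)$ and $\theta'=\theta_0\psi(c')$. We apply the steps to $g$ in reverse order, omitting the factor $\mathrm e^{-s_6/2}/(1+\theta_0^2)$. Steps 6 and 5 give $g+\theta'\mathbf 1_ag\,u$. Step 4 turns this into

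$$\mathrm e^{-\xi}g+\theta'w^k\big(\mathrm e^{-\xi}\mathbf 1_ag+(1-\mathrm e^{-\xi})\pi_j(a)g(a)\big)u .$$

After step 3 we have

$$\mathrm e^{-\xi}g+\theta'w^k(1-\mathrm e^{-\xi})\,\pi_j(a)g(a)\,(1-\mathbf 1_a)\,u .$$

Applying (7) and averaging over $u$ gives (6). All operators involved are contractions, so the total error is at most $4\mathrm e^{-3M\ell}\|g\|_2\le d^{-6}\|g\|_2$. □

Let $E_i$ denote the transition matrix which refreshes all coordinates of $G_i$.

**Lemma 5.** *The transition matrix $T_i$ of the pair $(G_i,G_{i+1})$ over a good round satisfies*

$$\|T_iE_{i+1}-E_iE_{i+1}\|\le d^{-2},\qquad\|E_{i+1}T_i-E_iE_{i+1}\|\le d^{-2}. \tag{8}$$

*Proof.* The targets, register bits and helper bits form a Markov chain of their own, which we call the reduced chain. We claim that, from every start, it ends the round within $d^{-2}$ of equilibrium.

Steps 1 and 7 each refresh all register and helper bits, except with probability $(\ell^3+\ell)\mathrm e^{-3M\ell}\le d^{-3}$. So it suffices to follow the targets through steps 2 to 6, with these bits started in equilibrium. During these steps the register is frozen. Given its value, the targets move independently.

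Formula (6) does not depend on which helper is used, and an error $\varepsilon$ in the operator norm of $L_2(\pi_j)$ costs at most $\sqrt W\varepsilon\le\sqrt d\,\varepsilon$ in variation. At a total cost of at most $d^{-3}$, we may therefore pretend that each target has a fixed private helper. At a further cost of $d^{-3}$, we may give the types their ideal law. Then the targets are independent, and each moves by the average of its matrices $T$.

We compute this average. For centred $g$,

$$\sum_a\frac1{W_j\pi_j(a)}\,\pi_j(a)g(a)\mathbf 1_a^\circ=\frac g{W_j}.$$

By Lemma 4 and the choice of $\gamma_j$, the average acts on centred functions, up to an error $d^{-6}$, as multiplication by

$$\lambda(1-p+p\beta)\Big(\mathrm e^{-\xi}-\frac{1-\mathrm e^{-\xi}}{\gamma_j}\operatorname*{average}_{\mathcal L_j}\ \phi(c)\psi(c')w^k\Big).$$

Since $\mathrm e^{-\xi}=w^M$, inequalities (4) and (5) bound the modulus of this number by $2d^{-6}$. Each target thus ends within $3d^{-11/2}$ of $\pi_j$. Adding all errors proves the claim.

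The first inequality in (8) follows at once. For the second, start with $G_i$ fixed and $G_{i+1}$ in equilibrium. The initial density with respect to equilibrium is a function of the reduced state. Every step is self–adjoint and preserves such functions. Hence the final density is also a function of the reduced state, and the distance from equilibrium equals that of the reduced chain. □

We can now prove the main result of this section.

**Theorem 2.** *For every $0<b\le1/2$ there are $C$ and $N_0$ with the following property. Let $\Pi$ be a positive product distribution satisfying (3), and let $N$ be an integer with $N_0\le N\le\sqrt d$. Then some visiting scheme satisfies*

$$K(Q_\rho)\le C\,d\,\Big(\log W+\log\big(NR(N)\big)+\frac{\log d}{\log N}\Big). \tag{9}$$

*If $b=1/2$, the scheme can be chosen with $\rho_j(x)\le1/d$ for all $j$ and $x$.*

*Proof.* The constant scheme $\rho_j=1/d$ has mixing time at most $\lceil d(\log d+2)\rceil$. This settles the case $W>d$. Otherwise use the rates constructed above. Since $\log N+\log d/\log N\ge2\sqrt{\log d}$, the number $M$ is bounded by a constant multiple of the bracket in (9). By Lemma 1 it suffices to come within $1/10$ of $\Pi$ in time $O(M)$.

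Call a time interval a *good passage* if it consists of a good round in phases 1 to 7, a stay of length between $3M$ and $4M$ in phase 8, and a good round in phases 9 to 15.

Each phase bit flips at a rate between $b/M$ and $1/M$. So from any start, with probability at least $c_0(b)>0$, the phase reaches 1 within time $10M$ and then runs through $1,\dots,15$ with the required durations. Given this event, the durations of phases 4 and 12 have the laws used in Lemma 3. Given the path of the phase, step 1 refreshes the whole clock except with probability $N\mathrm e^{-3M}\le N^{-2}$. Hence each round violates (4) with probability at most $3/8$. An interval of length $70M$ therefore contains a good passage with probability at least $c_0/4$, from any start. For a suitable integer $t=O(M)$ with $t\ge70M$, the interval $[0,t]$ contains one with probability at least $0.98$.

Fix such a path of the controller. Up to an error $2\ell^5\mathrm e^{-3M}$ from phase 8, the transition matrix of the groups over the good passage is

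$$\Big(\prod_{i\text{ odd}}T_i\Big)\,E_J\,\Big(\prod_{i\text{ even}}T_i\Big).$$

Factors within either bracket commute, since they act on disjoint pairs. The $E_i$ commute as well. We remove $T_{J-1},T_{J-2},\dots,T_1$ in this order. When the middle factor is $E_{i+1}\cdots E_J$, move $T_i$ next to $E_{i+1}$ and apply the appropriate half of (8). This deletes $T_i$ and changes the middle factor to $E_i\cdots E_J$.

At the end we are left with $E_1\cdots E_J$, at a total cost of $Jd^{-2}\le1/d$. The evolution after the passage preserves equilibrium. So at time $t$ the full law is within $0.03$ of the product of the law of the controller and the equilibrium of the groups.

It remains to consider the controller. Its four phase coordinates have all been refreshed except with probability $4\mathrm e^{-70}$. With probability at least $0.98$ their path contains a stay of length $3M$ in phase 1. Given such a path, the clock coordinates end within $N^{-2}$ of equilibrium. Thus the controller is within $0.03$ of equilibrium, and the total distance is less than $1/10$. □

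## 5. APPLICATION: SEPARABLE ENERGY FUNCTIONS AND THE HYPERCUBE

Let $X=\{1,\dots,q\}^d$, and let $\Pi_f\propto\mathrm e^{-f}$ be the Boltzmann distribution of a separable energy $f(x)=\sum_jf_j(x_j)$. Its directional amplitude is $\Delta:=\max_j(\max f_j-\min f_j)$. Let $K^*(f)$ be the least mixing time of a local chain which is reversible for $\Pi_f$.

**Theorem 3.** *There is an absolute constant $C$ such that, for $d\ge3$ and $q\ge2\mathrm e^\Delta$,*

$$\frac d{40}\log\min\{d,q\mathrm e^{-\Delta}\}\ \le\ K^*(f)\ \le\ C\,d\,\Big(\log\min\{d,q\}+\frac{\log d}{\log\log d}\Big).$$

*Proof.* All atoms of the marginals lie between $\mathrm e^{-\Delta}/q$ and $\mathrm e^\Delta/q\le1/2$. Hence $\alpha\le\mathrm e^\Delta/q$, and Corollary 1 gives the lower bound.

Moreover $W\le q^3$, and (3) holds with $b=1/3$. Indeed, take an atom of mass at least $1/3$ if there is one, and otherwise add atoms until their mass reaches $1/3$. For large $d$ and $q\le d$, apply Theorem 2 with $N=\lceil\sqrt{\log d}\,\rceil$ and $R(N)\le4^N$. In the remaining cases use the constant scheme $\rho_j=1/d$. □

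For the uniform distribution this gives

$$K^*\asymp d\log\min\{q,d\}\qquad\text{whenever }q\ge d^{1/\log\log d}.$$

For any sequence $q=q(d)\ge2$, it also shows that $K^*\asymp d\log d$ if and only if $\liminf\log q/\log d>0$.

We turn to $q=2$. Let $K^\circ(d)$ be the least mixing time of a symmetric local chain on $\{0,1\}^d$ whose off–diagonal entries are at most $1/(2d)$. These are the chains obtained from the lazy simple random walk by lowering the probabilities of edges. Theorem 2 with $b=1/2$ gives

$$K^\circ(d)=O(d\log d/\log\log d).$$

So rejecting moves according to the state can accelerate the walk by an unbounded factor. This contrasts with the prescribed omission of updates in monotone systems [13]. Corollary 1 gives only a lower bound of order $d$, and we conclude by showing what closing this gap from below would entail.

Following [4], a sequence of Boolean functions of two strings of length $N$ belongs to $\mathrm{PH}^{cc}$ if it is computed by AND/OR/NOT formulas of constant depth and size $\exp((\log N)^{O(1)})$. The gates have unbounded fan–in, and each input of the formula is an arbitrary Boolean function of one of the two strings. The class $\mathrm{PSPACE}^{cc}$ allows polylogarithmic depth. It contains the function HALF, which tests whether two strings of length $2N$ have distance exactly $N$.

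The following lemma uses the probabilistic polynomials of [3, 15]. Its method goes back to Razborov, see [16] and also [11].

**Lemma 6.** *If $\mathrm{HALF}\in\mathrm{PH}^{cc}$, then $\log R(N)\le(\log N)^{O(1)}$.*

*Proof.* Pad two strings of length $N$ by $N$ fixed positions, of which $N-s$ differ. This turns HALF into $\mathbf 1\{\operatorname{dist}=s\}$. So each of these functions has a formula of constant depth and size at most $S=\exp((\log N)^{O(1)})$. We may assume that it uses only OR and NOT gates. Put $\delta=1/(8(N+1))$.

Replace NOT by $1-z$, and replace the OR of $z_1,\dots,z_r$ by

$$1-\prod_i\Big(1-\sum_{j\in I_i}z_j\Big).$$

Here the $I_i$ are independent random subsets, $O(\log(S/\delta))$ of them for each of the densities $1,\frac12,\dots,2^{-\lceil\log_2r\rceil}$. On the zero input this expression vanishes. On any other Boolean input, except with probability $\delta/S$, some $I_i$ contains exactly one 1, and then the expression equals one. Hence at each pair of strings all $N+1$ formulas are correct with probability at least $7/8$.

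If the inputs of a gate have norm at most $\nu_0$, its output has norm at most $1+(1+S\nu_0)^{O(\log^2(S/\delta))}$. The inputs of the formula have norm at most one and its depth is constant, so the bound follows. □

**Theorem 4.** (i) *If $\mathrm{HALF}\in\mathrm{PH}^{cc}$, then $K^\circ(d)=O(d(\log d)^{1-\varepsilon})$ for some $\varepsilon>0$. Consequently, a lower bound $K^\circ(d)\ge d(\log d)^{1-o(1)}$ implies $\mathrm{PH}^{cc}\ne\mathrm{PSPACE}^{cc}$.*

(ii) *If $K^\circ(d)\ge c\,d\log d/\log\log d$ for some $c>0$ and all large $d$, then $R(N)\ge\exp(N^\varepsilon)$ for some $\varepsilon>0$ and all large $N$.*

*Proof.* (i) By Lemma 6 there is $a\ge1$ with $\log R(N)\le(\log N)^a$ for large $N$. Apply (9) with $b=1/2$, $W=4$ and $N=\lceil\exp((\log d)^{1/(a+1)})\rceil$. This gives $K^\circ(d)=O(d(\log d)^{a/(a+1)})$.

(ii) For large $N$ put $r=\log(NR(N))\ge\log N$ and $d=\lceil N^r\rceil$. Then (9) gives $K^\circ(d)=O(dr)$. The assumed lower bound is at least $c\,dr\log N/\log(2r^2)$. Hence $\log(2r^2)\ge c'\log N$ for some $c'>0$. So $r$, and with it $\log R(N)$, is at least a fixed power of $N$. □
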